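\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\BI}{\ensuremath{\mathtt{BI}}}
\newcommand{\LBI}{\ensuremath{\mathtt{LBI}}}
\newcommand{\LBIo}{\ensuremath{\mathtt{LBI}_0}}
\newcommand{\LZ}{\ensuremath{\mathtt{LBIZ}}}
\newcommand{\LZp}{\ensuremath{\mathtt{LBIZ}^{+}}}
\newcommand{\Cut}{\ensuremath{\mathtt{Cut}}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\wand}{\mathbin{-\!\!*}}
\newcommand{\Ess}{\mathrm{Ess}}
\newcommand{\red}{\Rightarrow}
\newcommand{\reds}{\Rightarrow_{\mathrm{s}}}
\newcommand{\sem}[1]{\|#1\|}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\impL}{{\supset}L}
\newcommand{\impR}{{\supset}R}
\newcommand{\wandL}{{\wand}L}
\newcommand{\wandR}{{\wand}R}
\newcommand{\rul}[3]{\dfrac{#1}{#2}\,{\scriptstyle #3}}
\newtheorem{observation}{Observation}

\begin{document}
\title{Absorbing the Structural Rules of BI:\\ A Correction and a Short Proof}
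\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Absorbing the Structural Rules of BI}
\institute{}
\maketitle

\begin{abstract}
Arisaka's 2014 preprint proposes a {\BI} sequent calculus without structural
rules. We show that the calculus as defined there is incomplete, and that
weakening, contraction and cut are not admissible in it. We relax one side
condition of its left implication rules and give a short, self-contained proof
of the intended theorem for the repaired calculus: it is equivalent to \LBI,
it admits all the structural rules without increase of depth, and it admits cut.
\end{abstract}

\section{Introduction}
In the intuitionistic sequent calculus $\mathtt{G3i}$ \cite{TS}, weakening and
contraction are not rules, and they can be carried out without making a
derivation deeper. Arisaka \cite{Ari14} proposed a calculus {\LZ} to play the
same role for the logic of bunched implications {\BI} \cite{OP}. His argument
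permutes each structural rule in turn through the rules of \LZ. The case
analysis is long, and it misses cases in which the claims fail. This paper
repairs the calculus and proves the claims without those permutations.

\subsection{Logic \BI}
{\BI} has the intuitionistic connectives $\top,\bot,\wedge,\vee,\supset$ and the
multiplicative connectives $\I,*,\wand$. (The unit $\I$ is written ${}^*\!\top$
in \cite{Ari14}.) Antecedents in its standard calculus {\LBI} \cite{Pym} are
built with ``;'', which corresponds to $\wedge$, and ``,'', which corresponds to
$*$. Only ``;'' allows weakening and contraction. Both rules act on whole
structures, at any depth, and both interact with the rules for the units.

\subsection{Research problems and contributions}
The three theorems of \cite{Ari14} assert that {\LZ} admits depth-preserving
contraction, is equivalent to \LBI, and admits \Cut. \emph{All three are false
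for the calculus defined there} (Observations~\ref{obs:wk} and~\ref{obs:ctr}),
so they cannot be proved as stated.\footnote{Our references to definitions and
results are to the preprint of April 2014. We have not examined the later
conference version \cite{Ari16} and make no claim about it.} We prove them for
an extension {\LZp} that differs from {\LZ} in one side condition, shared by the
left implication rules. Like \LZ, it has no structural rules, it copies
structures within a premise only in the left implication rules, and it offers
finitely many backward steps from each sequent. Our result covers all of
propositional \BI, units included:
\begin{enumerate}
\item weakening, contraction and both directions of both unit rules are
  depth-preserving admissible in {\LZp} (Theorem~\ref{thm:struct});
\item {\LZp} derives exactly the sequents of \LBI, and {\Cut} is admissible in
  it (Theorems~\ref{thm:equiv} and~\ref{thm:cut}).
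\end{enumerate}

The proof collects the structural rules and the left inversions into one
preorder $\red$, and measures cut-free {\LBI} derivations without charging for
$\red$-steps. This measure ignores structural rules by definition. A single
induction, over the plain rules of \LBI, shows that it agrees with depth in
\LZp. The facts needed about $\red$ come from a small model in which ``;'' is
intersection, so that contraction is just $\cA\cap\cA=\cA$.

This replaces the separate inductions of \cite{Ari14} for weakening, unit
insertion, inversion, contraction and equivalence, as well as its auxiliary
notion of representing candidates. We take only definitions from \cite{Ari14},
and we do not assume cut elimination for \LBI.

\subsection{Structure of the remaining sections}
Section~2 fixes notation. Section~3 recalls \LZ, gives the counterexamples and
defines \LZp. Section~4 contains the proof. Section~5 discusses related work.

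\section{BI Proof Theory: Preliminaries}
Formulas $F,G,H$ are built from propositional variables, written in lower case,
with the connectives above.

\begin{definition}[Structures, contexts, sequents]
Structures are given by $X::=F\mid X;X\mid X,X$, where ``;'' and ``,'' are each
associative and commutative. The formula occurrences from which $X$ is built are
its leaves. A context $\Gamma(-)$ is the hole $-$, or $\Gamma_1(-);Z$, or
$\Gamma_1(-),Z$, for a context $\Gamma_1(-)$ and a structure $Z$. A sequent has
the form $X\vdash H$.
\end{definition}

We reserve $\Gamma$ for contexts; $\Delta$ and $\Theta$ are structures.
Structures are never empty, but $\widetilde{\Theta}$ marks a part that may be
absent. The \emph{depth} of a derivation is the largest number of inferences on
a branch, axioms included. An \emph{implication} is a formula $F\supset G$ or
$F\wand G$.

\begin{figure}[t]
\small
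\emph{Rules common to all the calculi}
\begin{gather*}
\rul{}{\Gamma(\bot)\vdash H}{\bot L}\qquad
\rul{}{X\vdash\top}{\top R}\qquad
\rul{\Gamma(F;G)\vdash H}{\Gamma(F\wedge G)\vdash H}{\wedge L}\qquad
\rul{\Gamma(F,G)\vdash H}{\Gamma(F*G)\vdash H}{*L}\\[4pt]
\rul{\Gamma(F)\vdash H\quad\Gamma(G)\vdash H}{\Gamma(F\vee G)\vdash H}{\vee L}\qquad
\rul{X\vdash F\quad X\vdash G}{X\vdash F\wedge G}{\wedge R}\\[4pt]
\rul{X\vdash F_i}{X\vdash F_1\vee F_2}{\vee R}\qquad
\rul{X;F\vdash G}{X\vdash F\supset G}{\impR}\qquad
\rul{X,F\vdash G}{X\vdash F\wand G}{\wandR}
\end{gather*}
\emph{Further logical rules of \LBI}
\begin{gather*}
\rul{}{F\vdash F}{id}\qquad
\rul{}{\I\vdash\I}{\I R}\qquad
\rul{X\vdash F\quad Y\vdash G}{X,Y\vdash F*G}{*R}\\[4pt]
\rul{Z\vdash F\quad\Gamma(Z;G)\vdash H}{\Gamma(Z;F\supset G)\vdash H}{\impL}\qquad
\rul{Z\vdash F\quad\Gamma(G)\vdash H}{\Gamma(Z,F\wand G)\vdash H}{\wandL}
\end{gather*}
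\emph{Structural rules and \Cut}
\begin{gather*}
\rul{\Gamma(X)\vdash H}{\Gamma(X;Y)\vdash H}{Wk}\qquad
\rul{\Gamma(X;X)\vdash H}{\Gamma(X)\vdash H}{Ctr}\qquad
\rul{X\vdash F\quad\Gamma(F)\vdash H}{\Gamma(X)\vdash H}{\Cut}\\[4pt]
\rul{\Gamma(X;\top)\vdash H}{\Gamma(X)\vdash H}{EqAnt_1}\qquad
\rul{\Gamma(X,\I)\vdash H}{\Gamma(X)\vdash H}{EqAnt_2}
\end{gather*}
\caption{\LBI, in the variant of \cite{Ari14}. The unit rules $EqAnt_{1,2}$
apply in both directions.}
\label{fig:lbi}
\end{figure}

Figure~\ref{fig:lbi} shows \LBI. Let {\LBIo} be {\LBI} without {\Cut} and with
$id$ restricted to variables. Every sequent $F\vdash F$ is derivable in \LBIo,
by induction on $F$: constants are covered by axioms, and for a binary
connective one uses its left and right rules, with $Wk$ for $\wedge$ and
$\supset$. So {\LBIo} and cut-free {\LBI} derive the same sequents.

\section{\LZp: A BI Sequent Calculus without Structural Rules}
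\subsection{Essences, splits and \LZ}
The next two definitions are Arisaka's. Our splits are his candidates, taken in
either order.

\begin{definition}[Essences]
An essence of $Y$ is a structure obtained from $Y$ by zero or more insertions
$\Gamma(Z)\mapsto\Gamma(Z,(\I;\widetilde{\Theta}))$. We write $\Ess(F)$ for the
set of essences of structures of the form $\widetilde{\Theta};F$.
\end{definition}

\begin{definition}[Deletion and splits]
We write $X\succeq Y$ if $Y$ is obtained from $X$ by zero or more deletions
$\Gamma(Z;Z')\mapsto\Gamma(Z)$. A pair $\langle X_1,X_2\rangle$ is a split of
$X$ if
\[
X\succeq(X_1,X_2),\quad\text{or}\quad X\succeq X_1\text{ and }X_2=\I,
\quad\text{or}\quad X\succeq X_2\text{ and }X_1=\I .
\]
\end{definition}

A deletion removes some, but not all, members of one ``;''-list, regardless of
which formulas stand at the leaves. This gives two facts.
\begin{description}
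\item[(D1)] If $(X_1,X_2)\succeq Y$, then $Y=(Y_1,Y_2)$. If
  $(X_1;X_2)\succeq Y$, then $Y$ is $Y_1$, $Y_2$ or $Y_1;Y_2$. In both cases
  $X_i\succeq Y_i$.
\item[(D2)] If $X\succeq\Gamma(F)$, then $X=\Gamma'(F)$ for a context such that
  $\Gamma'(V)\succeq\Gamma(V)$ for every structure $V$.
\end{description}

\begin{figure}[t]
\small
\[
\begin{array}{c@{\qquad}l}
\rul{}{X\vdash p}{id} & X\in\Ess(p)\\[12pt]
\rul{}{X\vdash\I}{\I R} & X\in\Ess(\I)\\[12pt]
\rul{X_1\vdash F\quad X_2\vdash G}{X\vdash F*G}{*R}
 & \langle X_1,X_2\rangle\text{ a split of }X\\[14pt]
\rul{\Delta\vdash F\quad\Gamma(\Delta;G)\vdash H}{X\vdash H}{\impL}
 & (\dagger),\ \ \Delta\in\Ess(F\supset G)\\[14pt]
\rul{\I\vdash F\quad\Gamma(\Delta;G)\vdash H}{X\vdash H}{\wandL_0}
 & (\dagger),\ \ \Delta\in\Ess(F\wand G)\\[14pt]
\rul{R\vdash F\quad\Gamma(\Delta;(S,G))\vdash H}{X\vdash H}{\wandL_1}
 & \begin{array}{@{}l}
   (\dagger),\ \ \Delta=(\Theta,E),\ \ E\in\Ess(F\wand G),\\
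   \langle R,S\rangle\text{ a split of }\Theta
   \end{array}
\end{array}
\]
\caption{The remaining rules of {\LZ} and \LZp. Condition $(\dagger)$ is
$X=\Gamma(\Delta)$ in \LZ, and $X\rhd\Gamma[\Delta]$ in \LZp.}
\label{fig:lbiz}
\end{figure}

{\LZ} consists of the common rules of Figure~\ref{fig:lbi} and the rules of
Figure~\ref{fig:lbiz}, with $(\dagger)$ read as $X=\Gamma(\Delta)$. In
\cite{Ari14}, $\wandL_0$ and $\wandL_1$ are displayed as one rule in which
$\Theta$ may be absent.

\subsection{Two counterexamples}
These examples explain why a repair is needed. Section~4 does not depend on them.

\begin{observation}\label{obs:wk}
{\LZ} does not derive all the sequents of \LBI. Neither weakening nor {\Cut} is
admissible in it.
\end{observation}
\begin{proof}
Let $W=q\wand\bot$ and consider
\begin{equation}\label{eq:cex}
((p,W);s),q\ \vdash\ r .
\end{equation}
The sequent $p,W,q\vdash r$ is derivable in both {\LBI} and \LZ: apply the left
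rule for $\wand$ with left premise $q\vdash q$, and close the right premise by
$\bot L$. One weakening gives (\ref{eq:cex}). Moreover {\LZ} derives
$W\vdash W$ (by $\wandR$, $\wandL_1$ and axioms), hence $(p,W);s\vdash p*W$ by
$*R$. It also derives $p*W,q\vdash r$ by $*L$. One {\Cut} gives (\ref{eq:cex})
again.

An {\LZ} derivation of (\ref{eq:cex}) could only end with $\wandL_0$ or
$\wandL_1$. As $\I$ does not occur, the only substructure in $\Ess(W)$ is $W$
itself, and so in $\wandL_1$ we must have $\Theta=p$. The left premise is
therefore $\I\vdash q$ or $p\vdash q$, and no rule concludes either. \qed
\end{proof}

The case missed in \cite[Appendix~A]{Ari14} is the one in which the weakened
substructure contains $E$ and only part of $\Theta$. The rule $\impL$ has a
similar defect.

\begin{observation}\label{obs:ctr}
Contraction is not admissible in \LZ, even if depth may increase.
\end{observation}
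\begin{proof}
Put $U=(\I;x)$, $N_1=(x*\top)\supset(a\vee b)$, $N_2=(x*\top)\supset(c\vee d)$
and
\[
M=(N_1,U,N_2),\qquad
H=\bigl((a*\top)\vee(c*\top)\bigr)\vee\bigl((b*\top)\wedge(d*\top)\bigr).
\]
We first derive $M;M\vdash H$, working backwards. We have
$(N_i,U)\in\Ess(N_i)$, and $N_i,U\vdash x*\top$ follows by $*R$. Apply $\impL$
to $N_1,U$ in one copy of $M$ and to $U,N_2$ in the other, and then apply
$\vee L$ to both disjunctions. This leaves the four sequents
\[
\bigl(((N_1,U);u),N_2\bigr);\bigl(N_1,((U,N_2);v)\bigr)\vdash H
\qquad(u\in\{a,b\},\ v\in\{c,d\}).
\]
Each antecedent yields $u*\top$ and $v*\top$ by $*R$, and hence yields $H$.

To see that $M\vdash H$ is underivable, consider the structures of the two forms
\[
((N_1,U);\widetilde{\Theta}_1),N_2\qquad\text{and}\qquad
N_1,((U,N_2);\widetilde{\Theta}_2).
\]
Here $\Theta_1$ is a ``;''-list of copies of $b$ and $a\vee b$, and $\Theta_2$
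is one of copies of $d$ and $c\vee d$. They include $M$. Suppose that
$X\vdash H$ is derivable for some such $X$, and choose $X$ and the derivation to
have least depth. Read $*,\wand,\I$ as $\wedge,\supset,\top$, and a structure as
the conjunction of its leaves. Then every rule of {\LZ} preserves classical
validity. There are three possibilities for the last rule.
\begin{itemize}
\item $\vee L$. One premise again has an antecedent of the given forms, contrary
to minimality.
\item $\vee R$. Making only $a$ and $c$ false satisfies $X$ and falsifies the
first disjunct of $H$. Making only $d$ false (first form) or only $b$ false
(second form) satisfies $X$ and falsifies the second. So the premise is
underivable.
\item $\impL$, with $\Delta\in\Ess(N_i)$. Then $x$ is a leaf of $\Delta$, since
otherwise making only $x$ false refutes $\Delta\vdash x*\top$. Also
$\Delta\neq X$. Indeed, $X$ has a single leaf $\I$, so only $U$ could have been
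inserted; and $X$, with or without $U$, has a comma as its main connective. So
$\Delta$ is $N_i,U$, possibly joined by ``;'' with part of $\Theta_i$. The right
premise then has an antecedent of the given forms, contrary to minimality. \qed
\end{itemize}
\end{proof}

\subsection{The repair}
In both examples a semicolon separates an implication from a resource that it
needs. A deletion would bring them together, but might discard something that is
needed later. We therefore make the deletion in a copy.

\begin{definition}[Exposure]
Write $\Gamma[\Delta]$ for the pair of a context and a structure, viewed as
$\Gamma(\Delta)$ with $\Delta$ marked. An exposure step is
\[
\Gamma[\Theta]\ \leadsto\ \Gamma(\Theta;\Gamma'[\Delta]),
\qquad\text{where }\Theta\succeq\Gamma'(\Delta)\text{ and }\Delta\neq\Theta .
\]
We write $X\rhd\Gamma[\Delta]$ if $X=\Gamma_0(\Delta_0)$ and
$\Gamma_0[\Delta_0]\leadsto^*\Gamma[\Delta]$ in zero or more steps, for some
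$\Gamma_0$ and $\Delta_0$. The calculus {\LZp} is {\LZ} with $(\dagger)$ read as
$X\rhd\Gamma[\Delta]$.
\end{definition}

The inferences of {\LZ} are those that use zero steps. Each step lowers the
number of leaves of the marked part, so there are fewer steps than $X$ has
leaves. Each sequent is therefore the conclusion of finitely many {\LZp}
inferences, and they can be computed from it.

\begin{example}
The antecedent $X$ of (\ref{eq:cex}) satisfies $X\rhd X;[p,q,W]$. So $\wandL_1$
derives (\ref{eq:cex}) from the axioms $q\vdash q$ and
$X;(p,q,W);(p,\bot)\vdash r$.
\end{example}

\section{Main Properties of \LZp}
\subsection{One preorder for structural rules and inversion}
\begin{definition}[Components and reduction]
The only component of $F\wedge G$ is the structure $(F;G)$, the only component
of $F*G$ is $(F,G)$, and the components of $F\vee G$ are $F$ and $G$. Other
formulas have none. Let $\reds$ be the least preorder on structures that is
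closed under contexts and satisfies
\begin{gather*}
(X;Y)\reds X,\qquad X\reds(X;X),\qquad X\reds(X;\top),\\
X\reds(X,\I),\qquad(X,\I)\reds X .
\end{gather*}
Define $\red$ in the same way, with the further clause that $K\red F$ whenever
$K$ is a component of $F$.
\end{definition}

The clauses of $\reds$ are the structural rules of \LBI, read from conclusion to
premise. The following are immediate from the definitions, and we use them
freely.
\begin{itemize}
\item $X\red\top$. If $X\red Y$ and $X\red Z$, then $X\red(Y;Z)$.
\item If $X\succeq Y$, then $X\reds Y$. If $X\in\Ess(F)$, then $X\reds F$.
\item If $\langle X_1,X_2\rangle$ is a split of $X$, then $X\reds(X_1,X_2)$.
\item If $X\rhd\Gamma[\Delta]$, then $X\reds\Gamma(\Delta)\reds X$.
\end{itemize}
We need converses of these facts. Let $\cU_F$ be the set of structures $X$ such
that $X\succeq(F,\I,\dots,\I)$, with zero or more copies of $\I$.

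\begin{lemma}\label{lem:ess}
$\cU_F\subseteq\Ess(F)$.
\end{lemma}
\begin{proof}
By induction on $X\in\cU_F$, for all $F$ at once, using (D1). If $X$ is a leaf,
it is $F$. If $X=(X_1;X_2)$, then, say, $X_1\in\cU_F$. So $X_1$ is an essence of
some $\widetilde{\Theta};F$, and $X$ is an essence of
$\widetilde{\Theta};X_2;F$. If $X=(X_1,X_2)$, then, say, $X_1\in\cU_F$ and
$X_2\in\cU_\I$. So $X$ is an essence of some
$(\widetilde{\Theta}_1;F),(\widetilde{\Theta}_2;\I)$, which arises from
$\widetilde{\Theta}_1;F$ by one insertion. \qed
\end{proof}

The next lemma is where contraction is eliminated: $\red$ may use it at will,
whereas splits and $\cU_F$ are defined by deletion.

\begin{lemma}[Decomposition]\label{lem:dec}
\begin{enumerate}
\item[(a)] If $X\red(Y_1,Y_2)$, then $X$ has a split $\langle X_1,X_2\rangle$
with $X_1\red Y_1$ and $X_2\red Y_2$.
\item[(b)] If $X\red F$ and $F\neq\top$, then $X\in\cU_F$, or $X\red K$ for a
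component $K$ of $F$.
\item[(c)] If $X\red F$ and $F$ is a variable, $\I$ or an implication, then
$X\in\Ess(F)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For sets $\cA,\cB$ of structures, let $\cA\circ\cB$ be the set of structures
that have a split in $\cA\times\cB$. This operation is commutative and monotone,
and it distributes over unions. It is also associative. Indeed, the only split
of $\I$ is $\langle\I,\I\rangle$. Hence $X\in(\cA\circ\cB)\circ\cC$ iff
$X\succeq P$, where $P$ is some $(A,B,C)$ with $A\in\cA$, $B\in\cB$, $C\in\cC$,
from which at most two of $A,B,C$, each equal to $\I$, have been omitted. This
condition is symmetric in the three sets.

Let $\sem{\top}$ be the set of all structures, and for $F\neq\top$ put
\begin{gather*}
\sem{F}=\cU_F\cup\bigcup\{\sem{K}: K\text{ a component of }F\},\\
\sem{Y_1;Y_2}=\sem{Y_1}\cap\sem{Y_2},\qquad
\sem{Y_1,Y_2}=\sem{Y_1}\circ\sem{Y_2}.
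\end{gather*}
The recursion is on the number of binary connectives, with logical ones counted
twice and structural ones once. Each $\sem{Y}$ is upward closed: if
$X'\succeq X\in\sem{Y}$, then $X'\in\sem{Y}$.

We claim that $\cA\circ\cU_\I=\cA$ for every $\cA=\sem{Y}$. The inclusion
$\supseteq$ holds because $\langle X,\I\rangle$ is a split of $X$. The inclusion
$\subseteq$ is trivial for $\sem{\top}$. It holds for $\cA=\cU_F$ by inspection
of the three kinds of split, since $\I\in\cU_F$ only if $F=\I$. It passes to
unions, intersections and $\circ$-products by distributivity, monotonicity and
associativity respectively. This proves the claim.

Now we show that
\begin{equation}\label{eq:model}
X\red Y\quad\text{iff}\quad X\in\sem{Y}.
\end{equation}
From right to left, use induction along the definition of $\sem{Y}$ and the
immediate facts listed above. From left to right, note that every generating
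clause $Z\red Z'$ has $\sem{Z}\subseteq\sem{Z'}$. For the two clauses with $\I$
this is the claim, as $\sem{\I}=\cU_\I$, and for the others it is clear from the
definition. By monotonicity of $\cap$ and $\circ$, $X\red Y$ implies
$\sem{X}\subseteq\sem{Y}$. Finally $X\in\sem{X}$ by induction on $X$, using
upward closure for ``;''.

Parts (a) and (b) follow by reading the definitions of $\sem{Y_1,Y_2}$ and
$\sem{F}$ through (\ref{eq:model}). Part (c) follows from (b) and
Lemma~\ref{lem:ess}. \qed
\end{proof}

Left rules act inside a context. The following lemma finds the corresponding
place in $X$ when $X$ reduces to the antecedent of such a rule.

\begin{lemma}[Location]\label{lem:loc}
\begin{enumerate}
\item[(a)] Let $X\red\Gamma(F)$ with $F\notin\{\top,\I\}$. Then either
$X\red\Gamma(K)$ for a component $K$ of $F$, or $X=\Gamma'(F)$ for a context
such that $\Gamma'(V)\red\Gamma(V)$ whenever $V\red F$.
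\item[(b)] Let $X\red\Gamma(Y)$, where some leaf of $Y$ is an implication. Then
$[X]\leadsto^*\Gamma'[\Delta]$ for some $\Gamma'$ and $\Delta$ such that
$\Delta\red Y$, and $\Gamma'(V)\red\Gamma(V)$ whenever $V\red\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each part is proved by induction on $\Gamma$.

(a) If $\Gamma$ is the hole, use Lemma~\ref{lem:dec}(b). When $X\in\cU_F$, (D2)
gives $X=\Gamma'(F)$ with $\Gamma'(V)\succeq(V,\I,\dots,\I)\red V$.

If $\Gamma=(\Gamma_1(-);Z)$, apply the induction hypothesis to
$X\red\Gamma_1(F)$. Either outcome also serves for $\Gamma$, because $X\red Z$
and, in the second outcome, $\Gamma'(V)\red\Gamma'(F)=X\red Z$.

If $\Gamma=(\Gamma_1(-),Z)$, Lemma~\ref{lem:dec}(a) gives a split
$\langle X_1,X_2\rangle$ of $X$ with $X_1\red\Gamma_1(F)$ and $X_2\red Z$. Apply
the induction hypothesis to $X_1$. If $X_1\red\Gamma_1(K)$, then
$X\red\Gamma(K)$. Otherwise $X_1=\Gamma_1'(F)\neq\I$. So either
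$X\succeq(\Gamma_1'(F),X_2)$, or $X\succeq\Gamma_1'(F)$ and $X_2=\I$. In both
cases (D2) gives $X=\Gamma'(F)$ with
$\Gamma'(V)\red(\Gamma_1'(V),X_2)\red\Gamma(V)$ whenever $V\red F$.

(b) If $\Gamma$ is the hole, take zero steps. If $\Gamma=(\Gamma_1(-);Z)$, the
pair obtained for $X\red\Gamma_1(Y)$ serves, because
$\Gamma'(V)\red\Gamma'(\Delta)\red X\red Z$.

If $\Gamma=(\Gamma_1(-),Z)$, take a split $\langle X_1,X_2\rangle$ of $X$ with
$X_1\red\Gamma_1(Y)$ and $X_2\red Z$. By (a), some leaf of $X_1$ is an
implication, so $X_1\neq\I$. If $X\succeq X_1$ and $X_2=\I$, the pair obtained
for $X\red\Gamma_1(Y)$ serves, because
$\Gamma_1(V)\red(\Gamma_1(V),\I)\red\Gamma(V)$. Otherwise $X\succeq(X_1,X_2)$.
Let $\Gamma_1'[\Delta]$ be the pair obtained for $X_1\red\Gamma_1(Y)$. Then
\[
[X]\ \leadsto\ X;([X_1],X_2)\ \leadsto^*\ X;(\Gamma_1'[\Delta],X_2),
\]
and $X;(\Gamma_1'(V),X_2)\red(\Gamma_1(V),Z)$ whenever $V\red\Delta$. \qed
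\end{proof}

\subsection{Admissibility of the structural rules}
\begin{definition}[Logical depth]
No sequent satisfies $\Vdash_0$. We write $X\Vdash_{n+1}H$ if $X\red Y$ for some
$Y$ such that $Y\vdash H$ is the conclusion of a logical inference of {\LBIo}
(possibly an axiom) all of whose premises satisfy $\Vdash_n$.
\end{definition}

The relation $\Vdash_n$ grows with $n$, and transitivity of $\red$ gives:
\begin{equation}\label{eq:free}
\text{if }X\red Y\text{ and }Y\Vdash_nH,\text{ then }X\Vdash_nH .
\end{equation}

\begin{lemma}\label{lem:sim}
Every {\LZp} inference with conclusion $X\vdash H$ has the same premises as a
logical {\LBIo} inference with a conclusion $Y\vdash H$ such that $X\reds Y$.
\end{lemma}
\begin{proof}
For the common rules take $Y=X$. For $id$, $\I R$ and $*R$ take $p$, $\I$ and
$(X_1,X_2)$. For $\impL$, $\wandL_0$ and $\wandL_1$ we have
$X\reds\Gamma(\Delta)\reds\Gamma(\Delta;\Delta)$. Reducing the second copy of
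$\Delta$ gives, respectively, $Y=\Gamma(\Delta;F\supset G)$,
$Y=\Gamma(\Delta;(\I,F\wand G))$ and $Y=\Gamma(\Delta;(S,R,F\wand G))$. \qed
\end{proof}

\begin{proposition}\label{prop:depth}
$X\vdash H$ has an {\LZp} derivation of depth at most $n$ iff $X\Vdash_nH$.
\end{proposition}
\begin{proof}
By induction on $n$. For $n=0$ both sides are false. In the step, ``only if''
follows from Lemma~\ref{lem:sim}. For ``if'', let $X\red Y$, where $Y\vdash H$
follows by a logical {\LBIo} inference from premises that satisfy $\Vdash_n$. It
suffices to show that $X\Vdash_nH$, or that $X\vdash H$ follows by an {\LZp}
inference from premises that satisfy $\Vdash_n$. We go through the rules, using
(\ref{eq:free}) throughout.
\begin{enumerate}
\item $id$, $\I R$. By Lemma~\ref{lem:dec}(c), $X\vdash H$ is an axiom of \LZp.

\item $\top R$, $\wedge R$, $\vee R$, $\impR$, $\wandR$. Replace $Y$ by $X$ in
the inference.

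\item $*R$. Use the split given by Lemma~\ref{lem:dec}(a).

\item $\bot L$, $\wedge L$, $\vee L$, $*L$. Here $Y=\Gamma(F)$, and the premises
are the sequents $\Gamma(K)\vdash H$ for the components $K$ of $F$. Apply
Lemma~\ref{lem:loc}(a). If $X\red\Gamma(K)$ for some $K$, then $X\Vdash_nH$.
Otherwise $X=\Gamma'(F)$ with $\Gamma'(K)\red\Gamma(K)$ for each $K$, and we
apply the same rule in the context $\Gamma'$.

\item $\impL$. Here $Y=\Gamma(Z;F\supset G)$, with $Z\Vdash_nF$ and
$\Gamma(Z;G)\Vdash_nH$. Lemma~\ref{lem:loc}(b) gives $X\rhd\Gamma'[\Delta]$ with
$\Delta\red(Z;F\supset G)$ and
\[
\Gamma'(\Delta;G)\red\Gamma(\Delta;G)\red\Gamma(Z;G).
\]
So $\Delta\Vdash_nF$ and $\Gamma'(\Delta;G)\Vdash_nH$. By
Lemma~\ref{lem:dec}(c), $\Delta\in\Ess(F\supset G)$, and $\impL$ applies.

\item $\wandL$. Here $Y=\Gamma(Z,F\wand G)$, with $Z\Vdash_nF$ and
$\Gamma(G)\Vdash_nH$. Lemma~\ref{lem:loc}(b) gives $X\rhd\Gamma'[\Delta]$ with
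$\Delta\red(Z,F\wand G)$ and
\[
\Gamma'(\Delta;G)\red\Gamma(\Delta;G)\red\Gamma(G).
\]
So $\Gamma'(\Delta;G)\Vdash_nH$. By Lemma~\ref{lem:dec}(a) and (c), $\Delta$ has
a split $\langle R,E\rangle$ with $R\red Z$ and $E\in\Ess(F\wand G)$. Thus
$R\Vdash_nF$ and $E\neq\I$.

If $R=\I$ and $\Delta\succeq E$, then $\Delta\in\Ess(F\wand G)$ by
Lemma~\ref{lem:dec}(c), and $\wandL_0$ applies. Otherwise $\Delta\succeq(R,E)$.
Then either $\Delta=(R,E)$, or one more exposure step gives
$X\rhd\Gamma'(\Delta;[R,E])$. Apply $\wandL_1$ to the marked structure $(R,E)$,
with the split $\langle R,\I\rangle$ of $R$. The left premise is $R\vdash F$.
The right premise has antecedent $\Gamma'(\Delta;(\I,G))$ or
$\Gamma'(\Delta;(R,E);(\I,G))$, and both reduce to $\Gamma'(\Delta;G)$. \qed
\end{enumerate}
\end{proof}

\begin{theorem}[Depth-preserving admissibility]\label{thm:struct}
If $X\red Y$ and $Y\vdash H$ has an {\LZp} derivation of depth at most $n$, then
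so has $X\vdash H$. In particular the following are depth-preserving admissible
in \LZp: weakening, contraction of arbitrary structures, both directions of
$EqAnt_1$ and $EqAnt_2$, replacement of a substructure by one of its essences,
and the inverses of $\wedge L$, $\vee L$ and $*L$.
\end{theorem}
\begin{proof}
Combine Proposition~\ref{prop:depth} with (\ref{eq:free}). \qed
\end{proof}

\subsection{Equivalence of {\LZp} to cut-free \LBI}
\begin{theorem}[Equivalence]\label{thm:equiv}
\LZp, {\LBIo} and cut-free {\LBI} derive the same sequents.
\end{theorem}
\begin{proof}
The last two were compared in Section~2. The rules of {\LZp} are derivable in
{\LBIo} by Lemma~\ref{lem:sim}. Conversely, a sequent with an {\LBIo} derivation
of depth $n$ satisfies $\Vdash_n$, since structural inferences are covered by
(\ref{eq:free}). Now apply Proposition~\ref{prop:depth}. \qed
\end{proof}

\subsection{{\LZp} cut elimination}
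\begin{theorem}[Cut admissibility]\label{thm:cut}
{\Cut} is admissible in \LZp. Hence {\LZp} and \LBI, with {\Cut} included,
derive the same sequents.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:equiv} it suffices to show that {\Cut} is admissible in
\LBIo. By Theorems~\ref{thm:struct} and~\ref{thm:equiv}, we may pass in {\LBIo}
from $Y\vdash H$ to $X\vdash H$ whenever $X\red Y$. Let $X\vdash F$ and
$\Gamma(F)\vdash H$ be derivable. We derive $\Gamma(X)\vdash H$ by induction on
$F$, with a sub-induction on the derivation of $X\vdash F$. Consider its last
rule.
\begin{enumerate}
\item \emph{A structural rule or a left rule, including $\bot L$.} Keep the left
premise of $\impL$ or $\wandL$ as it is, and apply the sub-induction hypothesis
to every other premise. Then apply the same rule inside $\Gamma$.

\item $id$, $\I R$, $\top R$. Here $X\red F$, so $\Gamma(X)\red\Gamma(F)$.

\item $\wedge R$, $\vee R$, $*R$. The sequent $\Gamma(K)\vdash H$ is derivable
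for each component $K$ of $F$. Cut the premises of the rule into the appropriate
one. These cuts are on immediate subformulas of $F$. They give
$\Gamma(X)\vdash H$, after one contraction in the case of $\wedge R$.

\item $\impR$, $\wandR$. Here $F$ is $F_1\supset F_2$ with premise
$X;F_1\vdash F_2$, or $F_1\wand F_2$ with premise $X,F_1\vdash F_2$. We show
that any derivable sequent $Y\vdash G$ stays derivable when any set of leaves
$F$ of $Y$ is replaced by $X$. Use induction on the derivation of $Y\vdash G$,
and let primes denote the replacement.

Replace the corresponding leaves in the premises of the last inference (in both
copies, for $Ctr$). The results are derivable by this inner induction. Unless a
replaced leaf is principal, the same rule gives $Y'\vdash G$. Since $id$ is
restricted to variables, a replaced leaf can be principal only in $\impL$ or
$\wandL$.

For $\impL$, we have $Y=\Gamma_1(Z;F)$ and have derived $Z'\vdash F_1$ and
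$\Gamma_1'(Z';F_2)\vdash G$. Cuts on $F_1$ and $F_2$ with $X;F_1\vdash F_2$ give
$\Gamma_1'(Z';Z';X)\vdash G$, and $Ctr$ gives $Y'\vdash G$.

For $\wandL$, we have $Y=\Gamma_1(Z,F)$ and have derived $Z'\vdash F_1$ and
$\Gamma_1'(F_2)\vdash G$. Cuts on $F_1$ and $F_2$ with $X,F_1\vdash F_2$ give
$\Gamma_1'(Z',X)\vdash G$, which is $Y'\vdash G$. \qed
\end{enumerate}
\end{proof}

\section{Conclusion}
The structural rules of {\LBI} can all be absorbed, as Arisaka \cite{Ari14}
intended, once his left implication rules are allowed to expose their principal
formula. The cost is that one inference may copy several nested structures. We
do not claim that this repair is the smallest possible.

The closest work is \cite{Ari14} itself, to which essences, candidates and
everything in {\LZp} except exposure are due. Donnelly et al.\ \cite{Don}
earlier treated the absorption of weakening for {\BI} without units, and
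Gheorghiu and Marin \cite{GM} treat it in their work on focusing. Both keep a
contraction rule. The idea of building a bounded amount of contraction into
logical rules goes back to Curry \cite{Curry} and Kleene (see \cite{TS}).

The model in Lemma~\ref{lem:dec} is a syntactic variant of the resource
semantics of O'Hearn and Pym \cite{OP}. Sets of bunches also underlie the
semantic cut elimination proofs of Galatos and Jipsen \cite{GJ} and Frumin
\cite{Fru}. Those proofs concern calculi with explicit structural rules and use
a closure operator defined from provability. Our model only has to describe
$\red$, and needs no such operator. Cut elimination for {\LBI} is itself known
\cite{Pym,AQ,GJ,Fru}. Our proof of it follows the familiar method of inversion
and substitution (cf.\ \cite{Buss}), with the inversions supplied by
Theorem~\ref{thm:struct}.

{\LZp} is contraction-free in the sense of $\mathtt{G3i}$, and backward search
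in it need not terminate. A complete calculus with effective, terminating search
in the style of Dyckhoff \cite{Dyck} cannot exist, because Galatos, Jipsen,
Knudstorp and Ramanayake \cite{GJKR} have shown that provability in {\BI} is
undecidable.

\end{document}
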